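\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}

\title{Completing High-Girth Networks to Non-Bipartite Ramanujan Graphs with Margin $N^{-2/5-\eps}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $N$ sensors, each able to support $k$ links, run average consensus, and that some links are already in place. We ask how good the finished topology can be. Fix $k\ge3$ and $\theta>2/5$, and let $N$ be large with $kN$ even. We prove that every graph on $N$ vertices with maximum degree at most $k-1$ and girth at least $C_k\log N$ extends, on the same vertices, to a simple connected $k$-regular graph whose adjacency eigenvalues other than $k$ have absolute value at most $2\sqrt{k-1}-N^{-\theta}$. The prescribed graph may be empty, a ring, or any tree of maximum degree at most $k-1$. For $\theta<2/3$, these topologies clear the Ramanujan bound at both ends of the spectrum by a polynomially larger amount than uniformly random regular graphs, whose extreme eigenvalues lie within $N^{-2/3+o(1)}$ of it. A randomized algorithm finds the extension in $O(N^3)$ arithmetic operations with probability tending to one.
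\end{abstract}

\section{Introduction}

This paper concerns the choice of links in a network that runs average consensus. Kar, Aldosari, and Moura~\cite{KAM} reduced this choice, for equal link weights, to maximizing the Laplacian eigenratio, and they proposed non-bipartite Ramanujan graphs as the answer. Their experiments suggest two further questions. First, the best of a hundred randomly rewired graphs sometimes outperformed the algebraic Ramanujan graph of the same size. How far past the Ramanujan bound can deliberate selection go? Second, their small-world networks, which retain part of an underlying ring lattice, converged more slowly. Can a designer keep prescribed links and still reach the bound?

For a $k$-regular graph $G$, let $\lambda(G)$ be the norm of the adjacency matrix on vectors with zero sum, and call $2\sqrt{k-1}-\lambda(G)$ the \emph{margin} of $G$. The non-bipartite Ramanujan graphs are those with nonnegative margin. For fixed $k$, the margin is at most $O(1/\log^2N)$~\cite{F93}. Ma, Tang, Wang, and Zheng~\cite{MTWZ} showed that the Ramanujan eigenratio is asymptotically optimal among regular graphs.

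Much less is known from below. The algebraic constructions~\cite{LPS,Margulis,Morgenstern} give nonnegative margin for special degrees and sizes. Interlacing families~\cite{MSS} cover all degrees, but control one end of the spectrum and so produce bipartite graphs. Friedman~\cite{F08} proved that a random regular graph has margin at least $-o(1)$. Huang, McKenzie, and Yau~\cite{HMY} proved that this margin fluctuates on the scale $N^{-2/3}$ and is nonnegative with probability about $0.69$. With~\cite{RW}, their result shows that a ring has a Ramanujan completion. A recent OpenAI preprint~\cite{OAI} obtains positive margin in deterministic polynomial time, by a final repair of the spectrum on the scale $N^{-2/3+10^{-4}}$. It also reports~\cite[Sec.~1.1]{OAI} a quantitative gain by Cohen and Maor for bipartite multigraphs.

We obtain margin $N^{-\theta}$ for every fixed $\theta>2/5$ and $k\ge3$ and all large $N$ with $kN$ even. We do so while retaining any prescribed network that leaves a port free at each sensor and has no cycle shorter than $C_k\log N$. The proof does not use the random matrix results just cited, so it also gives a short proof that non-bipartite Ramanujan graphs exist in every degree.

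The closest method is that of~\cite{OAI}. That work also pairs half-edges one at a time, and it uses the matrix~(\ref{M}) below, its rank-two updates, an inertia argument, and high moments of positive parts. Its repair stage biases the choice of edge switches. Using a resolvent trace as a barrier comes from Batson, Spielman, and Srivastava~\cite{BSS}, and our tracking of drifts follows the differential equation method~\cite{Wormald}. The new step is to place the spectral parameter \emph{inside} the Ramanujan interval from the start. We show that the only resulting obstruction is one trace for each end of the spectrum. Both traces can be removed by biasing the choice of links when about $N^{4/5}$ half-edges remain.

The paper is organized as follows. Section~\ref{prelim} fixes notation. Section~\ref{design} states the main theorem and reduces it to a matrix recursion. Section~\ref{construction} describes the construction, Section~\ref{stability} proves that the recursion is stable, and Section~\ref{steering} analyzes the bias and completes the proof. Section~\ref{conclusion} concludes. The Appendix treats the initial conditions.

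\section{Algebraic Preliminaries}
\label{prelim}

{\bf Graph spectra.} Graphs are simple. We write $A_G$ and $D_G$ for the adjacency and degree matrices, and $L=D_G-A_G$ for the Laplacian. The eigenratio is $\gamma=\lambda_2(L)/\lambda_N(L)$. With the best equal weights, the consensus error contracts by the factor $(1-\gamma)/(1+\gamma)$ per iteration~\cite{XB,KAM}. A forest has infinite girth. We put $q=k-1$.

{\bf Matrices.} The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle U,V\rangle=\tr U^TV$. The vector of ones is $\one$. The \emph{inertia} of a symmetric matrix lists its numbers of positive, negative, and zero eigenvalues. It equals the inertia of any invertible principal block plus that of its Schur complement~\cite{Haynsworth}.

{\bf Random processes.} Constants in $O(\cdot)$ and $\asymp$ depend only on $k$ and $\theta$. We write $x\lesssim y$ for $x\le y(\log N)^{O(1)}$. The symbol $\Delta$ denotes the change in one step, and $\E$ the expectation given the past.

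\begin{lemma}
\label{compare}
Let $Y_i\ge0$ be adapted and $\tau$ a stopping time. Suppose $\E Y_{i+1}\le a_iY_i+g_i$ for $i<\tau$, where $a_i>0$ and $g_i\ge0$ are deterministic. Let $y_0\ge Y_0$ be a positive number, put $y_{i+1}=a_iy_i+g_i$, and assume $y_i\le N^{O(1)}y_0a_0\cdots a_{i-1}$. Then, with probability $1-o(1)$, $Y_i\le y_i\log^2N$ for all $i\le\tau$.
\end{lemma}
\begin{IEEEproof}
Set $Y_i=0$ after $\tau$ and rescale so that $a_i=1$. Divide time into $O(\log N)$ intervals, on each of which $y_i$ varies by at most a factor of two. If an interval ends at $j$, then $Y_i+y_j-y_i$, $i\le j$, is a nonnegative supermartingale. It exceeds $\frac12y_j\log^2N$ with probability at most $2/\log^2N$.
\end{IEEEproof}

\section{Topology Design: Beyond the Ramanujan Bound}
\label{design}

Subsection~\ref{statement} states the result. Subsection~\ref{stubs} encodes the spectral requirement in matrices indexed by the free ports, and Subsection~\ref{onelink} describes how they change when a link is added.

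\subsection{Completion Theorem}
\label{statement}

\begin{theorem}
\label{main}
For every $k\ge3$ there is a constant $C_k$ with the following property. Let $\theta>2/5$, let $N\ge N_0(k,\theta)$ with $kN$ even, and let $H$ be a graph on $N$ vertices with maximum degree at most $k-1$ and girth at least $C_k\log N$. Then there is a $k$-regular graph $G\supseteq H$ on the same vertices with
\[
\lambda(G)\le2\sqrt{k-1}-N^{-\theta}.
\]
A randomized algorithm finds such a graph with probability $1-o(1)$ in $O(N^3)$ operations on real numbers.
\end{theorem}

Since $\gamma\ge(k-\lambda(G))/(k+\lambda(G))$, we obtain the following bound for the design problem of~\cite{KAM}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{main}, $H$ has a $k$-regular completion with
\[
\gamma\ge\frac{k-2\sqrt{k-1}}{k+2\sqrt{k-1}}+\frac{2k}{(k+2\sqrt{k-1})^2}\,N^{-\theta}.
\]
\end{corollary}

For $k\ge7$, the logarithmic order of the girth condition is necessary. Let $H$ consist of two disjoint copies of a $(k-1)$-regular graph of logarithmic girth~\cite{ES}. In any completion, the vector equal to $1$ on one copy and $-1$ on the other has Rayleigh quotient at least $k-2>2\sqrt{k-1}$.

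\subsection{Stub Matrices}
\label{stubs}

Fix $0<\eps<10^{-3}$ with $2/5+4\eps\le\theta$, and set
\[
u=N^{-1/5-2\eps},\qquad \omega=\sqrt{(1-u)/q},\qquad z=2\sqrt q-u^2,\qquad z^\circ=1/\omega+q\omega .
\]
Then $0<z^\circ-z=O(u^2)$. It suffices to achieve $\lambda(G)<z$.

Give each vertex $w$ exactly $k-\deg_Hw$ free ports, called \emph{stubs}. Their number $n_0$ is even and lies in $[N,kN]$. Let $B$ be the $n_0\times N$ stub--vertex incidence matrix, $d=B^T\one$, and $\Pi=I-\one\one^T/n_0$. A perfect matching of the stubs, viewed as a permutation matrix $P$, gives a completion with $A_G=A_H+B^TPB$. For $s=\pm1$ and $y\in\{z,z^\circ\}$, define
\begin{align}
M&=yI-sA_H-\omega B^TB-(s-\omega)dd^T/n_0,\label{M}\\
Z&=s\left[(1-\omega^2)\Pi BM^{-1}B^T\Pi-\omega\Pi\right]+\one\one^T/n_0 .\nonumber
\end{align}
We denote $Z$ by $Z_s$ when $y=z$ and by $Z_s^\circ$ when $y=z^\circ$. The matrices $Z_\pm$ certify the final graph. The matrices $Z^\circ_\pm$ are used only to design the bias.

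For a symmetric $n\times n$ matrix $Z$, put
\[
X=Z^2,\qquad\rho_a=X_{aa},\qquad\zeta=\frac{\tr Z}{n},\qquad\sigma=\frac{\tr X}{n},\qquad\Theta=\frac1n\sum_aZ_{aa}^2 .
\]
The next lemma is proved in the Appendix.

\begin{lemma}
\label{initial}
If $C_k$ is large enough, there is $c_k>0$ such that the following hold for all four choices of $s$ and $y$.
\begin{enumerate}
\item $M$ preserves $\one^\perp$ and is positive definite there. Moreover, $Z\one=\one$, $\|Z\|=O(1)$, $sZ\succeq-\omega I$ on $\one^\perp$, and $s(Z_s-Z_s^\circ)\succeq0$.
\item $|Z_{aa}|\le N^{-c_k}$ and $\rho_a\le1+N^{-c_k}$ for all $a$.
\item $\Theta=O(u^4)$, $1-\sigma\asymp u$, and $\sum_a(\rho_a-1)_+=O(\sqrt N)$.
\item $\tr Z_s=O(Nu^2)$, $\tr Z_s^\circ=O(1)$, and $s\tr Z^3\ge N/2$.
\end{enumerate}
\end{lemma}

Call $P$ \emph{feasible} for $Z$ if $P-Z$ and $P$ have the same inertia on $\one^\perp$.

\begin{lemma}
\label{certificate}
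If $P$ is feasible for both $Z_+$ and $Z_-$, then $\lambda(G)<z$.
\end{lemma}
\begin{IEEEproof}
On $\one^\perp\oplus\one^\perp$ consider
\[
\begin{pmatrix}M&B^T\Pi\\ \Pi B&(sP-\omega I)^{-1}\end{pmatrix}.
\]
Since $(sP-\omega I)^{-1}=(sP+\omega I)/(1-\omega^2)$, its two Schur complements are $s(P-Z_s)/(1-\omega^2)$ and $zI-sA_G$. By feasibility, the first has the inertia of the lower right block. Hence the second has the inertia of $M$, and is positive definite.
\end{IEEEproof}

\subsection{Adding One Link}
\label{onelink}

Suppose that $n$ stubs remain and that we join $b$ and $c$. Let $S=\{b,c\}$, let $R$ contain the other stubs, and let $P_2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. When $\|Z_{SS}\|<1$, define
\begin{equation}
\label{T}
T=(P_2-Z_{SS})^{-1}=\frac1\mu\begin{pmatrix}Z_{cc}&1-Z_{bc}\\1-Z_{bc}&Z_{bb}\end{pmatrix},\qquad \mu=(1-Z_{bc})^2-Z_{bb}Z_{cc}.
\end{equation}
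Let $\mathbf T$ be $T$ extended by zeros to an $n\times n$ matrix. The update is
\[
J=Z\mathbf TZ,\qquad Z'=(Z+J)_{RR}.
\]

\begin{lemma}
\label{algebra}
Let $Z,U,V$ be symmetric matrices that fix $\one$ and whose $SS$ blocks have norm less than one.
\begin{enumerate}
\item $Z'\one=\one$. If $P'$ is feasible for $Z'$, then $P_2\oplus P'$ is feasible for $Z$.
\item $U\succeq V$ implies $U'\succeq V'$. For large $n$, the bound $sZ\succeq-\omega I$ on $\one^\perp$ passes to $Z'$.
\item Put $Q=UV$, $Q'=U'V'$, and $H_U=U_{RS}(P_2-U_{SS})^{-1}$, and define $H_V$ likewise. Then
\begin{equation}
\label{product}
Q'=Q_{RR}+H_UQ_{SR}+Q_{RS}H_V^T+H_U(Q_{SS}-I)H_V^T .
\end{equation}
\item With $A_j=(Z^j)_{SS}$ and $\Gamma_j=T(A_{j+1}-P_2A_j)$,
\begin{equation}
\label{powers}
\Delta\tr Z^p=p\sum_{r=1}^p\frac1r\sum_{\substack{j_1+\dots+j_r=p\\ j_1,\dots,j_r\ge1}}\tr(\Gamma_{j_1}\cdots\Gamma_{j_r}).
\end{equation}
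\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) We have $Z_{SR}\one=(P_2-Z_{SS})\one$, which gives $Z'\one=\one$. The matrix $P'-Z'$ is the Schur complement of $P_2-Z_{SS}$ in $(P_2\oplus P')-Z$, and $P_2-Z_{SS}$ has the inertia of $P_2$.

2) The derivative of the update in a direction $\dot Z$ is $\Phi^T\dot Z\Phi$, where $\Phi$ has blocks $I$ and $TZ_{SR}$. Integrate along the segment from $V$ to $U$. For the second claim, compare $Z$ with the matrix that fixes $\one$ and equals $-s\omega I$ on $\one^\perp$. Its update is the matrix of the same form in dimension $n-2$.

3) For $a\in R$, put $h=(P_2-U_{SS})^{-1}U_{Sa}$. The vector $U_{\cdot a}+U_{\cdot S}h$ equals column $a$ of $U'$ on $R$, and equals $P_2h$ on $S$. Take its inner product with the analogous vector for $V$, and subtract the contribution of $S$.

4) Replace the $SS$ block of $x^{-1}I-Z$ by $P_2-Z_{SS}$. Compute the determinant once by a Schur complement and once as a rank-two perturbation. For small $x$, this gives
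\[
\det(I-xZ')=\det(I-xZ)\det\Big(I-\sum_{j\ge1}x^j\Gamma_j\Big).
\]
Take logarithms and compare coefficients.
\end{IEEEproof}

\section{Steered Random Construction}
\label{construction}

We describe the algorithm in Subsection~\ref{algorithm}, list the bounds it maintains in Subsection~\ref{invariants}, and compute the mean effect of a step in Subsection~\ref{averages}.

The exponent can be anticipated as follows. Write $t=n/N$. While $t\gg u$, unbiased steps nearly conserve $\tr Z_s$, which starts at order $Nu^2$. Each step changes the trace by about $2X_{bc}$, a quantity of typical size $1/(t\sqrt n)$. Favorable choices in $n$ steps could therefore move it by $\sqrt{N/t}$. For $t$ near $u$, this exceeds $Nu^2$ when $u^2\ll N^{-2/5}$. The rest of the paper makes this argument rigorous.

\subsection{Algorithm Description}
\label{algorithm}

Put $c_*=\min(c_k/2,\eps/100)$, $\nu=c_*/10$, and
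\[
\eta=N^{-c_*},\quad t_1=N^{-1/5-\eps},\quad n_1=Nt_1,\quad\alpha=N^{-3\eps/2},\quad\chi=\frac{N^{\eps/4}}{n_1t_1^2}.
\]
Stub counts are rounded to even integers. Phase~I runs until $n=n_1$. Phase~II consists of the next $N^{-\eps/8}n_1$ steps. Phase~III runs until $n=\sqrt N$. All four matrices are \emph{active} in Phase~I, and only $Z_\pm$ afterwards.

A pair $(b,c)$ is \emph{admissible} if its stubs belong to distinct nonadjacent vertices and, for every active matrix and every remaining stub $a$,
\begin{equation}
\label{admissible}
|Z_{bc}|,\quad|Z_{ab}Z_{ac}|,\quad|Z_{ab}X_{ac}|,\quad|Z_{ac}X_{ab}|\ \le\ \eta^2 .
\end{equation}
Each step draws an admissible ordered pair with probability proportional to $1+K_{bc}$, adds the link, and updates the active matrices. In Phases~I and~III, $K=0$.

At the end of Phase~I we form two \emph{steering matrices} $W_\pm$. Let $\Xi_s$ retain the off-diagonal entries of $Z_s^\circ$ that exceed $\chi$ in absolute value. Call a stub \emph{heavy} for $s$ if its row of $\Xi_s$ has $\ell^1$ norm greater than $1/t_1$. Obtain $W_s$ from $Z_s^\circ-\Xi_s$ by setting to zero the diagonal and the rows and columns of heavy stubs. In Phase~II we restrict $W_s$ to the remaining stubs and take
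\begin{equation}
\label{bias}
K=-\frac\alpha\chi\sum_{s=\pm1}s\,\sgn(\tr Z_s)\,W_s ,
\end{equation}
with $\sgn0=1$. Thus $|K_{bc}|\le2\alpha$.

After Phase~III, we draw uniform perfect matchings of the remaining stubs until one gives a simple graph.

\subsection{Invariants}
\label{invariants}

Define the deterministic scales
\begin{gather*}
\kappa=\min(1,t/u),\qquad\bar\Lambda=1+\frac{t}{(t+u)^2},\qquad\Lambda=N^\nu\bar\Lambda,\\
\beta=N^{-\eps/4}u\min(1,t_1/t)+\frac{N^{0.42}}n,\qquad\delta=N^{-\eps/5}\min(1,u/t).
\end{gather*}
Let $e$ equal $N^{\eps/20}t_1^{-2}/n$, $\alpha u$, and $N^{0.41}/n$ in Phases~I, II, and~III, respectively. We stop the process at the first time $\tau$ at which an active matrix violates one of the following, or else at the end of Phase~III.
\begin{itemize}
\item[(I1)] $|Z_{aa}|\le\eta$ and $\rho_a\le2$ for all $a$.
\item[(I2)] $n\Theta\le Nu^2t_1\kappa$.
\item[(I3)] $\sigma/(n(1-\sigma))$ is within a factor of two of its initial value.
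\item[(I4)] $\|Z\|\le\Lambda$.
\item[(I5)] $|\zeta|\le\beta$.
\end{itemize}
These hold initially by Lemma~\ref{initial}. We say that a bound holds \emph{throughout} if, with probability $1-o(1)$, it holds at all times up to and including $\tau$. Our goal is to show that (I1)--(I5) hold throughout, so that the process does not stop early. All one-step estimates are made before $\tau$. Once a bound is known to hold throughout, later arguments may also stop at its failure.

By (I3), $\sigma\asymp\kappa$ and $1-\sigma\asymp\min(1,u/t)$. Put $v=\Theta+\Lambda^2/n$. Substitution in the ranges $t\ge t_1$, $u\le t\le t_1$, and $N^{-1/2}\le t\le u$ gives
\begin{equation}
\label{scales}
\begin{gathered}
\beta\Lambda=O(\delta),\qquad v\le N^{-\eps/5}u\delta=O(\delta^2),\qquad\delta\le\eta^2,\\
\Theta+\Lambda^2\eta^{-4}/n=O(e),\qquad e\le\beta .
\end{gathered}
\end{equation}
In Phase~II we also have $\alpha\le\delta$ and $\Theta=O(u^2)$. On the stubs that are not heavy, $\Xi_s$ has norm at most $1/t_1$. Hence $\|W_s\|=O(\Lambda)$ and $\|K\|/n\le N^{-\eps/2}u\le\beta$.

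Lemma~\ref{algebra} gives $sZ+\omega I+2\one\one^T/n\succeq0$. The $2\times2$ minors and (I1) then give $Z_{ab}^2\le\frac12+o(1)$ for $a\ne b$. With~(\ref{admissible}),
\begin{equation}
\label{threefifths}
Z_{ab}^2+Z_{ac}^2\le3/5\qquad(a\in R).
\end{equation}
Finally, since $\sigma\le\min(1,O(t/u))$, Lemma~\ref{compare} takes the following form. For $Y\ge0$ and fixed $j$,
\begin{equation}
\label{gronwall}
\E\Delta Y\le\frac{2j}n\Big(\sigma-1+O\Big(\frac1{\log N}\Big)\Big)Y+g
\quad\Longrightarrow\quad
Y\lesssim\kappa^j\Big(1+Y_0+\sum\frac g{\kappa^j}\Big)
\end{equation}
throughout. Here $Y_0$ bounds $Y$ at a starting time with $t\ge u$, and the sum runs over the steps taken since then.

\subsection{One-Step Averages}
\label{averages}

\begin{lemma}
\label{mean}
The following estimates hold.
\begin{enumerate}
\item Each pair has probability at most $(1+O(\delta))/n^2$. For functions $\phi,\psi$ on the stubs, with bars denoting averages,
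\[
\E\,\phi(b)\psi(c)=\bar\phi\,\bar\psi+O\big(\delta\,\overline{|\phi|}\max|\psi|\big).
\]
\item There are a number $\varpi=1+O(e+\|K\|/n)$ and a matrix $\mathcal E$ with $\|\mathcal E\|=O(e)$ such that
\begin{equation}
\label{ET}
\E\mathbf T=\frac2{\varpi n}\Big(\frac{\one\one^T}n+\zeta I+\frac Kn+\mathcal E\Big).
\end{equation}
\item If $f,g$ are columns of $Z$ or $X$, and $a,x$ are fixed stubs, then
\[
\E\big[f^T\mathbf Tg\,;\ a,x\in R\big]=O\Big(\frac1{n^2}+\frac{|\zeta|+\|K\|/n+e}n\,\|f\|\|g\|\Big).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Fix $b$. By (I1) and (I4), the squares of each quantity in~(\ref{admissible}), summed over its other indices, total $O(\Lambda^2)$. So $b$ has $O(\Lambda^2\eta^{-4})=O(ne)$ inadmissible partners. Write the normalizing constant as $\varpi n^2$. This gives the estimate for $\varpi$ and part~1.

Let $\iota_{bc}$ be the indicator of inadmissibility. By~(\ref{T}), the off-diagonal part of $\frac12\varpi n^2\E\mathbf T$ has entries
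\[
1+K_{bc}+Z_{bc}+K_{bc}Z_{bc}+O\big(Z_{bc}^2+|Z_{bb}Z_{cc}|+\iota_{bc}\big).
\]
The matrices with entries $Z_{bc}$, $K_{bc}Z_{bc}$, $Z_{bc}^2$, $|Z_{bb}Z_{cc}|$, and $\iota_{bc}$ have norms at most $\Lambda$, $2\alpha\sqrt n$, $2$, $n\Theta$, and $O(ne)$. The second occurs only in Phase~II, so all five norms are $O(ne)$. The diagonal entry of $\frac12\varpi n\E\mathbf T$ at $b$ is
\[
\frac1n\sum_{c:\,\iota_{bc}=0}(1+K_{bc})\frac{Z_{cc}}\mu=\zeta+O\big(e+\Theta+\sqrt\Theta\max|K_{bc}|\big)=\zeta+O(e).
\]
This proves part~2.

For part~3, set the coordinates $a,x$ of $f$ and $g$ to zero and drop the restriction $a,x\in R$. This changes the expectation by $O(\|f\|\|g\|/n^2)$. The modified vectors have coordinate sums $O(1)$, so~(\ref{ET}) gives the claim.
\end{IEEEproof}

\section{Stability Analysis}
\label{stability}

This section establishes (I1)--(I4). Subsection~\ref{rows} treats the rows and the diagonal, and Subsection~\ref{norm} treats the operator norm.

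\subsection{Rows and Diagonal}
\label{rows}

\begin{lemma}
\label{local}
(I1), (I2), and (I3) hold throughout.
\end{lemma}
\begin{IEEEproof}
\emph{Row increments.} For $a\in R$, put $h=TZ_{Sa}$. By~(\ref{product}),
\begin{equation}
\label{row}
\Delta\rho_a=2h^TX_{Sa}+h^T(X_{SS}-I)h=Z_{ac}^2(\rho_b-1)+Z_{ab}^2(\rho_c-1)+r_a .
\end{equation}
This defines $r_a$, and we set $r_a=0$ for $a\in S$. By~(\ref{T}), $|r_a-2h^TX_{Sa}|$ is at most a constant times
\[
|Z_{ab}Z_{ac}|\big(|Z_{bb}|+|Z_{cc}|+|X_{bc}|\big)+Z_{ac}^2\big(|Z_{bb}|+|Z_{bc}|\big)+Z_{ab}^2\big(|Z_{cc}|+|Z_{bc}|\big).
\]
Cauchy--Schwarz shows that this expression has mean $O(\rho_a\sqrt v/n)$, and its second moment is $O(v/n)$. The term $h^TX_{Sa}$ also has second moment $O(v/n)$. Its mean is bounded by part~3 of Lemma~\ref{mean}, and its size by~(\ref{admissible}). Thus
\begin{equation}
\label{remainder}
r_a=O(\eta),\qquad\E r_a=O(\delta\rho_a/n+n^{-2}),\qquad\E r_a^2=O(v/n).
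\end{equation}

\emph{Invariant (I3).} Sum~(\ref{row}) over $R$ and subtract $\rho_b+\rho_c$. This gives
\[
(n-2)\,\E\Delta\sigma=-2\sigma(1-\sigma)+O(\delta\sigma+\Theta+1/n)=-2\sigma(1-\sigma)\big(1+O(N^{-\eps/5})\big).
\]
Also $|\Delta\tr X|=O(\Lambda(\rho_b+\rho_c))$. Hence $|\Delta\sigma|=O(\Lambda/n)=o(\sigma(1-\sigma))$ and $\E(\Delta\sigma)^2=O(\Lambda^2\sigma/n^2)$. Over the whole process,
\[
\sum\frac{\Lambda^2}{n^2\sigma(1-\sigma)^2}\lesssim N^{2\nu}\Big(\frac1{Nu^3}+u\Big).
\]
By Taylor's formula, both the total drift and the total variance of $\log[\sigma/(n(1-\sigma))]$ are $o(1)$. Doob's inequality proves (I3).

\emph{Invariant (I2).} For $a\in R$,
\begin{equation}
\label{diagonal}
\Delta Z_{aa}=J_{aa}=\mu^{-1}(Z_{ac}^2Z_{bb}+Z_{ab}^2Z_{cc})+2T_{bc}Z_{ab}Z_{ac},\qquad\mu=1+O(\eta^2).
\end{equation}
Using $(x+y)^2\le\frac32x^2+3y^2$, Cauchy--Schwarz, and~(\ref{threefifths}), we get $\E\sum_{a\in R}J_{aa}^2\le2\sigma\Theta+O(1/n)$. Lemma~\ref{mean} gives $\E\sum_{a\in R}Z_{aa}J_{aa}=O(\beta\sqrt{\Theta\sigma}+1/n)$. Deleting $S$ removes $(2+O(\delta))\Theta$ from $n\Theta$ on average. Since $\beta\sqrt{\Theta\sigma}\le\Theta/\log N+\beta^2\sigma\log N$, we may apply~(\ref{gronwall}) with $j=1$ and $g\lesssim\beta^2\kappa+1/n$. It yields
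\[
n\Theta/\kappa\lesssim Nu^4+N^{-\eps/2}Nu^2t_1+N^{0.34}.
\]
This proves (I2), because $Nu^2t_1=N^{2/5-5\eps}$.

\emph{Average row excess.} Let $\vartheta_0=N^{-\eps/5}u$ and $f(x)=(x_+^2+\vartheta_0^2)^{1/2}$. Then $0\le f'\le1$, $f(x)\ge x_+$, and
\[
f(x+y+r)\le f(x)+y_++f'(x)r+r^2/\vartheta_0 .
\]
By~(\ref{row}), (\ref{remainder}), and~(\ref{scales}), $Y=\sum_af(\rho_a-1)$ satisfies the hypothesis of~(\ref{gronwall}) with $j=1$, $g=O(\delta)$, and $Y_0=O(N\vartheta_0)$. So $Y\lesssim\kappa N\vartheta_0=n\delta$. In particular, the average of $(\rho_a-1)_+$ is at most $\eta$ throughout.

\emph{Invariant (I1).} Take either $\xi_a=\rho_a-1$ and $\vartheta=\eta$, or $\xi_a=\pm Z_{aa}$ and $\vartheta=\eta^2$. In each case, (\ref{row}) or~(\ref{diagonal}) has the form
\[
\Delta\xi_a=y_a+r_a,\qquad y_a=Z_{ac}^2\xi_b+Z_{ab}^2\xi_c,
\]
with $r_a=O(\vartheta)$, $\E r_a=O(\vartheta/n)$, and $\E r_a^2=O(\vartheta^2/n)$. The average of $(\xi_a)_+$ is $O(\vartheta)$, so $\E(y_a)_+=O(\vartheta/n)$. For a fixed large integer $m$, separate the cases $(\xi_a+r_a)_+\le\frac12(y_a)_+$ and $(\xi_a+r_a)_+>\frac12(y_a)_+$. Taylor's formula then gives
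\begin{align*}
(\xi_a+y_a+r_a)_+^m\le{}&(\xi_a)_+^m+m(\xi_a)_+^{m-1}r_a+\big(\tfrac32y_a\big)_+^m\\
&+O\big(((\xi_a)_++\vartheta)^{m-2}r_a^2+((\xi_a)_++\vartheta)^{m-1}(y_a)_+\big).
\end{align*}
By~(\ref{threefifths}) and Jensen's inequality,
\[
\sum_{a\in R}\big(\tfrac32y_a\big)_+^m\le3(0.9)^{m-1}\big((\xi_b)_+^m+(\xi_c)_+^m\big).
\]
This is at most half of what deleting $S$ removes from $Y=\sum_a(\xi_a)_+^m$. The remaining terms have total mean
\[
O\Big(\frac\vartheta n\sum_a((\xi_a)_++\vartheta)^{m-1}\Big)\le\frac Y{2n}+O(\vartheta^m).
\]
Thus $\E\Delta Y\le O(\vartheta^m)$. Initially $Y\le n_0\vartheta^m$, so Lemma~\ref{compare} gives $\max_a\xi_a\lesssim N^{1/m}\vartheta$. Taking $m>2/c_*$ proves (I1).
\end{IEEEproof}

\subsection{Operator Norm}
\label{norm}

\begin{lemma}
\label{moments}
(I4) holds throughout. Also, $s\tr Z_s^3\ge(\frac12-o(1))N$ throughout Phase~I.
\end{lemma}
\begin{IEEEproof}
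Let $\Sigma_p=\tr|Z|^p$. We prove by induction that, for each fixed $p\ge2$,
\begin{equation}
\label{schatten}
\Sigma_p\lesssim n\bar\Lambda^{p-2}
\end{equation}
throughout. A fixed $p>2/\nu$ then gives (I4). The case $p=2$ follows from (I3), so let $p\ge3$.

Put $m_i(a)=1+(|Z|^i)_{aa}$. Log-convexity of moments and $\rho_a\le2$ give $m_i(a)m_j(a)=O(m_{i+j-2}(a))$ for $i,j\ge2$. Assign \emph{weight} $i-2$ to each factor $m_i(b)$ or $m_i(c)$. By induction, a product of total weight at most $p-3$ has mean $\lesssim\bar\Lambda^{p-3}$. A product of weight $p-2$ has mean $\lesssim\bar\Lambda^{p-2}$, unless all its weight sits at one stub. In that case its mean is $O(1+\Sigma_p/n)$. Since $\|\Gamma_j\|=O(m_{j+1}(b)+m_{j+1}(c))$, the terms of~(\ref{powers}) with $r\ge3$ have weight at most $p-3$.

The term $r=1$ equals
\[
p\tr(\mathbf TZ^{p+1})-p\big((Z^p)_{bb}+(Z^p)_{cc}\big)+O\big(\eta(m_p(b)+m_p(c))\big).
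\]
By~(\ref{ET}), its first summand has mean $O(1/n+\beta\Lambda\Sigma_p/n)$.

For $r=2$, replace $\Gamma_j$ by $P_2A_{j+1}$. The errors either have weight at most $p-3$, or have weight at most $p-2$ and a factor $O(\eta)$. What remains is
\[
\frac p2\sum_{\substack{i+j=p+2\\i,j\ge2}}\Big((Z^i)_{bb}(Z^j)_{cc}+(Z^i)_{cc}(Z^j)_{bb}+2(Z^i)_{bc}(Z^j)_{bc}\Big).
\]
For $i\le j$ we have $\|Z^i\|_F\|Z^j\|_F\le\|Z\|^{p/2+1}\sqrt{n\Sigma_p}\le\Lambda\sqrt n\,\Sigma_p$. So the off-diagonal products have mean $O(\delta\Sigma_p/n)$. The diagonal products with $i,j\ge3$ have mean $\lesssim\bar\Lambda^{p-2}$ in absolute value. Those with $i=2$ or $j=2$ contribute $2p\sigma\tr Z^p/n+O(\delta\Sigma_p/n)$. Altogether,
\begin{equation}
\label{momentdrift}
\E\Delta\tr Z^p=\frac{2p}n(\sigma-1)\tr Z^p+O(\eta\Sigma_p/n)+g_p,\qquad|g_p|\lesssim\bar\Lambda^{p-2}.
\end{equation}
Since $sZ\succeq-I$, the quantity $Y=\tr(sZ)^p+2n$ is at least $\Sigma_p$. Apply~(\ref{gronwall}) to it with $j=p$. The resulting bound is $\kappa^p(N+\sum\bar\Lambda^{p-2}\kappa^{-p})\lesssim n\bar\Lambda^{p-2}$, which proves~(\ref{schatten}).

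For $p=3$, the terms contributing to $g_3$ are $O(\eta)$ or multiples of $\tr(P_2X_{SS}^2)$ and $\tr(P_2X_{SS})^3$. Both traces are $O(|X_{bc}|)$, so $g_3=O(\eta)$. By~(\ref{momentdrift}) and~(\ref{schatten}), the total absolute drift of $\tr Z^3$ in Phase~I is $\lesssim N(u/t_1+\eta)$. Its increments are $O(\Lambda^2)$, so its total variance is $O(N^{1+4\nu}t_1^{-3})=o(N^2)$. Doob's inequality and Lemma~\ref{initial} finish the proof.
\end{IEEEproof}

\section{Steering the Traces}
\label{steering}

It remains to prove (I5). Subsection~\ref{unbiased} treats the unbiased phases. Subsection~\ref{witness} shows that the steering matrices act on the two traces almost independently, and Subsection~\ref{biased} uses this to remove both traces. Subsection~\ref{last} places the last links.

\subsection{Unbiased Phases}
\label{unbiased}

By~(\ref{powers}), $\Delta\tr Z=\tr(\mathbf TX)-Z_{bb}-Z_{cc}-\tr(TZ_{SS}^2)$. This increment is $O(1)$ and has second moment $O(v)$. The proof of Lemma~\ref{mean} also gives $\E Z_{bb}=\zeta+O(e)$, and $(\varpi-1)\zeta=O(e)$ in every phase. Therefore
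\begin{equation}
\label{tracedrift}
\E\Delta\tr Z=\frac2n(\sigma-1)\tr Z+\frac{2\langle K,X\rangle}{\varpi n^2}+O(e).
\end{equation}

\begin{lemma}
\label{trace}
Throughout Phase~I, $|\tr Z_s|\lesssim Nu^2$ and $|\tr Z_s^\circ|\lesssim N^{\eps/20}t_1^{-2}$, and (I5) holds. If $|\tr Z_\pm|\lesssim\sqrt N$ at the end of Phase~II, then (I5) holds throughout Phase~III.
\end{lemma}
\begin{IEEEproof}
When $K=0$, $Y=(\tr Z)^2$ satisfies the hypothesis of~(\ref{gronwall}) with $j=2$ and $g\lesssim ne^2$. This gives the bounds in Phase~I, where $n\beta\ge N^{3\eps/4}Nu^2$. In Phase~III it gives $|\tr Z|\lesssim\kappa\sqrt N+N^{0.41}$, which is smaller than $n\beta$ by a power of $N$.
\end{IEEEproof}

\subsection{Steering Matrices}
\label{witness}

The three lemmas of this subsection concern the end of Phase~I, provided that it is reached before $\tau$. Each holds outside an event of probability $o(1)$.

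\begin{lemma}
\label{orthogonal}
$\tr(Z_+Z_-^2)=o(N)$ and $\tr(Z_-Z_+^2)=o(N)$.
\end{lemma}
\begin{IEEEproof}
Take $U=Z_+$, $V=Z_-$, and $Q=UV$. By (I1) and (I4), the entries of a product of $j\ge2$ factors $U,V$ are $O(\Lambda^{j-2})$. The rows and columns of $Q$ have norm $O(\Lambda)$. We expand $\|Q'\|_F^2$ using~(\ref{product}) and call a term negligible if its mean is at most $O(\eta\Lambda^2+\Lambda)$. The last summand in~(\ref{product}) has Frobenius norm $O(1)$, so its square and its products with the middle summands are negligible. Four groups of terms remain.

\emph{Squares.} Up to negligible terms, $\|H_UQ_{SR}\|_F^2$ equals $(U^2)_{cc}\|Q_{b\cdot}\|^2+(U^2)_{bb}\|Q_{c\cdot}\|^2$. Since $\sigma<1$, its mean is offset by the deletion of rows $b$ and $c$. The same holds for columns.

\emph{Linear terms.} Up to negligible terms, $\langle Q_{RR},H_UQ_{SR}\rangle$ equals $\tr(\mathbf TQQ^TU)$, with $\mathbf T$ formed from $U$. By~(\ref{ET}), its mean is $O(1/n+\beta\Lambda\|Q\|_F^2/n)=O(\delta\Lambda^2)$. The other linear term is symmetric.

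\emph{Cross term.} Up to negligible terms, $\langle H_UQ_{SR},Q_{RS}H_V^T\rangle$ equals $\langle P_2(U^2V)_{SS},(UV^2)_{SS}P_2\rangle$. Products of off-diagonal entries have mean $O(\Lambda^4/n)$. The others have mean
\[
2\tr(U^2V)\tr(UV^2)/n^2+O(\delta\Lambda^2).
\]
Both traces are at most $n\Lambda$ in absolute value. Since $V\preceq I$ and $U\succeq-I$, the first is at most $n$ and the second at least $-n$. Their product is therefore at most $n^2\Lambda$.

\emph{Last term.} Up to negligible terms, $\langle Q_{RR},H_U(Q_{SS}-I)H_V^T\rangle$ equals $\langle Q_{SS}-I,P_2(U^2V^2)_{SS}P_2\rangle$. Since $\E|Q_{bc}|=O(\delta)$, its mean is
\[
2\big(\tr Q/n-1\big)\|Q\|_F^2/n+O(\delta\Lambda^2).
\]
This is negligible because $\tr Q\le n$.

Thus $\E\Delta\|Q\|_F^2\le O(\eta\Lambda^2+\Lambda)$. Lemma~\ref{compare} gives $\|Q\|_F^2\lesssim\eta N^{1+2\nu}/t_1$. Both traces in the statement are at most $\|Q\|_F\sqrt{n_1}\lesssim\sqrt\eta\,N^{1+\nu}$ in absolute value.
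\end{IEEEproof}

The next lemma shows that truncation at $\chi$ discards little.

\begin{lemma}
\label{tails}
$\sum_{a,x}|(\Xi_s)_{ax}|^{2+\eps}\le N^{o(1)}n_1t_1$.
\end{lemma}
\begin{IEEEproof}
Write $Z=Z_s^\circ$, and set $J_{ax}=0$ when $a$ or $x$ lies in $S$. Lemmas~\ref{mean} and~\ref{trace} and formula~(\ref{T}) give, in Phase~I,
\begin{equation}
\label{J}
|\E J_{ax}|\lesssim\frac{N^{-\eps/5}\chi}n,\qquad\E J_{ax}^2=O\Big(\frac1{n^2}+\frac\Theta n\sum_wZ_{aw}^2Z_{wx}^2\Big).
\end{equation}

We first show that $\sigma_4=\frac1n\sum_{a\ne x}Z_{ax}^4$ decays. Use $(y+j)^4\le y^4+4y^3j+O(y^2j^2)+1.1j^4$. By~(\ref{J}), the two middle terms contribute $O(\eta)$ to $\E\Delta(n\sigma_4)$. On $R$, the matrix $J$ is within $O(\eta)$ of $Z_{\cdot b}Z_{c\cdot}+Z_{\cdot c}Z_{b\cdot}$ in Frobenius norm. By~(\ref{admissible}), the mixed terms in the sum of fourth powers total $O(\eta)$. Hence $\E\sum J_{ax}^4\le2\sigma_4^2+O(\eta)$. Deleting $S$ removes $(4-o(1))\sigma_4$ on average, and $\sigma_4\le\frac12+o(1)$. So $\E\Delta(n\sigma_4)\le-2.8\sigma_4+O(\eta)$, and Lemma~\ref{compare} gives
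\begin{equation}
\label{four}
\sigma_4\lesssim t^{0.4}+\eta .
\end{equation}

Now fix an even $m\ge32/\eps$ and put
\[
f(y)=y^m(1+y^2)^{(2+\eps-m)/2}\asymp\min(|y|^m,|y|^{2+\eps}),\qquad F=\sum_{a\ne x}f(Z_{ax}/\chi).
\]
We have $f'(y)=O(f(y)/|y|)$, $f''(y)=O(f(y)/y^2)$, and $f(wy)=O(|w|^{2+\eps}f(y))$ for $|w|\le1$. Considering $|j|\le|y|/2$ and $|j|>|y|/2$ separately gives
\[
f(y+j)\le f(y)+f'(y)j+O\big(j^2f(y)/y^2+f(j)\big).
\]
Apply this with $y=Z_{ax}/\chi$ and $j=J_{ax}/\chi$.

Let $\varphi=N^{-\eps/16}$, so that $1/(n\chi^2)\le\varphi^3$. The mean in~(\ref{J}) and the term $1/n^2$ in its second moment contribute, for each pair $a\ne x$,
\[
O\big(\varphi^2|f'(y)|+\varphi^3f(y)/y^2\big)/n=O\big(\varphi f(y)+\varphi^m\big)/n .
\]
The total is $o(F/n)+O(1)$. Since $f(y)/y^2=O(\chi^{-\eps})$, the other term of the second moment contributes $O(\Theta\chi^{-2-\eps})$ in total. Next,
\[
J_{ax}=O\big(|Z_{ac}Z_{bx}|+|Z_{ab}Z_{cx}|+\eta|Z_{ab}Z_{bx}|+\eta|Z_{ac}Z_{cx}|\big).
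\]
The scaling property of $f$ and H\"older's inequality therefore give $\E\sum f(J_{ax}/\chi)=O((\sigma_4^{\eps/2}+\eta^2)F/n)$. Deleting $S$ removes $(4-o(1))F/n$ on average. Hence
\[
\E\Delta F\le\big(-4+O(\sigma_4^{\eps/2})+o(1)\big)\frac Fn+O\Big(\frac{u^2t_1}t\chi^{-2-\eps}\Big).
\]
By~(\ref{four}) and $\sigma_4\le1$, the sum of $\sigma_4^{\eps/2}/n$ over Phase~I has a deterministic bound $o(\log N)$. Initially $F=O(N\chi^{-2-\eps})$. Lemma~\ref{compare} now gives $F\le N^{o(1)}\chi^{-2-\eps}(Nt_1^2+Nu^2t_1)$ at the end of Phase~I, which implies the claim.
\end{IEEEproof}

\begin{lemma}
\label{correlation}
$s\langle W_s,Z_s^2\rangle\ge(\frac12-o(1))N$ and $\langle W_s,Z_{-s}^2\rangle=o(N)$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{tails},
\[
\sum_{a,x}|(\Xi_s)_{ax}|\le N^{o(1)}\chi^{-1-\eps}n_1t_1\le N^{-4\eps}n_1/t_1 .
\]
So at most $N^{-4\eps}n_1$ stubs are heavy. The same lemma gives $\|\Xi_s\|_F^2\le N^{-4\eps}n_1$. With (I1) and (I2), we obtain $\|W_s-Z_s^\circ\|_F^2=O(N^{-4\eps}n_1)$.

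By Lemma~\ref{algebra}, $Z_s-Z_s^\circ$ remains semidefinite. Lemma~\ref{trace} then gives
\[
\|Z_s-Z_s^\circ\|_F^2\le2\Lambda\,|\tr(Z_s-Z_s^\circ)|\lesssim N^{\nu-2\eps}n_1 .
\]
Since $\|Z_\pm^2\|_F\le\Lambda\sqrt{n_1}$, replacing $W_s$ by $Z_s$ changes either inner product by $\lesssim N^{1+2\nu-\eps}$. Apply Lemmas~\ref{moments} and~\ref{orthogonal}.
\end{IEEEproof}

\subsection{Biased Phase}
\label{biased}

\begin{lemma}
\label{control}
(I5) holds throughout Phase~II. Outside an event of probability $o(1)$, $|\tr Z_\pm|\lesssim\sqrt N$ if the end of that phase is reached.
\end{lemma}
\begin{IEEEproof}
We first show that the conclusions of Lemma~\ref{correlation} persist. Let $W$ be either steering matrix and $Z$ either active matrix. The rows of $W$ have norm $O(1)$, and $\|W\|=O(\Lambda)$. By~(\ref{product}),
\[
\Delta\langle W,X\rangle=2\tr(\mathbf TXWZ)+O(\Lambda).
\]
This increment is $O(\Lambda^2)$. By~(\ref{ET}), its mean is
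\[
O\big(\Lambda+\beta\|X\|_F\|W\|\|Z\|_F/n\big)=O(\Lambda).
\]
Over Phase~II, the total drift is thus $O(N^{1+\nu-\eps/8})=o(N)$ and the total variance is $O(n_1\Lambda^4)=o(N^2)$. So Lemma~\ref{correlation} holds throughout this phase.

Substitute~(\ref{bias}) into~(\ref{tracedrift}). The first term there pushes the trace toward zero. The quantity $g=\alpha N/(2\chi n_1^2)\asymp N^{3\eps/4}\alpha u$ dominates $e$. Hence, for both signs,
\[
\sgn(\tr Z_s)\,\E\Delta\tr Z_s\le-g .
\]
Let $x_i$ be the trace after $i$ steps of Phase~II. By Azuma's inequality, its martingale part changes by at most $\sqrt N\log N$ on every time interval, with probability $1-o(1)$. Going back to the last change of sign, or to the start if there is none, we get
\[
|x_i|\le\max\big(O(1),\,|x_0|-ig\big)+\sqrt N\log N .
\]
Since $|x_0|\lesssim Nu^2$, this gives (I5). At the end of the phase, $ig\asymp N^{\eps/8}Nu^2$ exceeds $|x_0|$, which gives the second claim.
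\end{IEEEproof}

\subsection{The Last Links}
\label{last}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
By Lemmas~\ref{local}, \ref{moments}, \ref{trace}, and~\ref{control}, the process reaches $n=\sqrt N$ with (I1)--(I5) intact, with probability $1-o(1)$. For either active matrix, put $\tilde Z=Z-\one\one^T/n$ and $\tilde X=\tilde Z^2$. Then $\tilde X\one=0$ and $\tr\tilde X\le n\sigma=O(1/u)$.

Let $P$ be a uniform perfect matching of the remaining stubs. We have
\[
\E\|\tilde ZP\tilde Z\|_F^2=\sum_{a,b,c,x}\tilde X_{ab}\tilde X_{cx}\,\E[P_{bc}P_{xa}].
\]
The terms with $\{b,c\}=\{x,a\}$ total $O((\tr\tilde X)^2/n)$. The other nonzero terms have four distinct indices and the common coefficient $1/((n-1)(n-3))$. By inclusion--exclusion and $\tilde X\one=0$, they total $O((\tr\tilde X)^2/n^2)$. The expectation is therefore $O(u^{-2}N^{-1/2})=o(1)$.

Thus $\|(P\tilde Z)^2\|<1$ with probability $1-o(1)$. In that case $P-y\tilde Z$ is invertible for all $0\le y\le1$, so $P$ is feasible for $Z$.

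We must check that conditioning on simplicity does no harm. Let the \emph{defect} of $P$ be the number of loops and surplus parallel edges it creates. Its mean is $O(1)$. Given a matching with defect $j\ge1$, choose a pair $\{a,b\}$ that forms a loop or a parallel edge. For all but $O(1)$ other pairs $\{c,x\}$, switching to $\{a,c\},\{b,x\}$ lowers the defect. Each resulting matching arises in $O(n)$ ways, because $a$ and $b$ lie at equal or adjacent vertices. Hence
\[
\Pr(\text{defect}=j)=O(\Pr(\text{defect}<j)).
\]
With Markov's inequality, this shows that the graph is simple with probability bounded away from zero.

The matching used by the algorithm is therefore feasible for both active matrices with probability $1-o(1)$. By Lemma~\ref{algebra}, the full matching is feasible for the initial matrices $Z_\pm$. Lemma~\ref{certificate} gives $\lambda(G)<2\sqrt q-u^2\le2\sqrt q-N^{-\theta}$.

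Initialization takes $O(N^3)$ operations. Each of the $O(N)$ pairs can be drawn by rejection sampling, with acceptance probability $1-o(1)$. Each admissibility test and each update takes $O(N^2)$ operations. So the total is $O(N^3)$ with probability $1-o(1)$.
\end{IEEEproof}

\section{Conclusion}
\label{conclusion}

For fixed $k\ge3$ and $\theta>2/5$, and large $N$ with $kN$ even, we constructed $k$-regular topologies that clear the Ramanujan bound by $N^{-\theta}$ at both ends of the spectrum. Any network of maximum degree at most $k-1$ and girth at least $C_k\log N$ can be retained. The gain over the Ramanujan eigenratio tends to zero with $N$, as it must, and we have not estimated the size at which the construction begins to work. We do not prove that the exponent $2/5$ is optimal. The best possible margin lies between $N^{-2/5-o(1)}$ and $O(1/\log^2N)$.

\appendix[Proof of Lemma~\ref{initial}]

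\emph{Positivity.} Let
\[
M_0=z^\circ I-sA_H-\omega B^TB=(1/\omega-\omega)I+\omega D_H-sA_H .
\]
A graph of average degree $\bar d\ge2$ and girth $g$ has at least $(\bar d-1)^{\lfloor(g-1)/2\rfloor}$ vertices~\cite{AHL}. So, given $\eta_0>0$ and a large enough $C_k$, every subgraph of $H$ has at most $1+\eta_0$ edges per vertex. By max-flow min-cut, each edge can be split between its endpoints so that every vertex receives a total of at most $1+\eta_0$. On the share of an edge $ij$ assigned to $i$, use $2|x_ix_j|\le x_i^2/\omega'+\omega'x_j^2$, where $\omega<\omega'<1$. Since the degrees are at most $q$, this gives
\[
M_0\succeq\Big[(\omega'-\omega)\Big(\frac1{\omega\omega'}-(q-1)\Big)-\frac{\eta_0}{\omega'}\Big]I .
\]
Choose $\omega'-\omega$ and then $\eta_0$ small in terms of $k$. The bracket is then bounded below by a positive constant.

Direct calculation gives $M\one=(y-sk)\one$. For $s=-1$ we have $M\succeq M_0-O(u^2)I$. For $s=1$, $M$ is a rank-one perturbation of $M_0-(z^\circ-y)I$, and its eigenvalue on $\one$ is negative. By interlacing, its other eigenvalues are bounded below by a positive constant. In both cases $M$ is positive definite on $\one^\perp$ and $\|M^{-1}\|=O(1)$. Part~1 follows, and so does $\|Z_s-Z_s^\circ\|=O(u^2)$.

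\emph{Walk expansion.} Let $\mathcal A_j$ count the nonbacktracking walks of length $j$ in $H$. The standard generating function~\cite{ST} is
\[
\sum_{j\ge0}x^j\mathcal A_j=(1-x^2)\big(I-xA_H+x^2(D_H-I)\big)^{-1}.
\]
Put $\ell=\lceil8\log_qN\rceil$, and take $C_k$ large enough that the girth exceeds $2\ell$. At most $N^{\lceil j/\ell\rceil}$ such walks of length $j$ leave any vertex. So the series converges at $x=s\omega$, and its terms with $j\ge\ell$ have absolute row sums totaling $O(N^{-2})$.

Define $Y=s[(1-\omega^2)BM_0^{-1}B^T-\omega I]$. Up to an error with absolute row sums $O(N^{-2})$, $Y$ has zero diagonal and entries $(s\omega)^{j+1}$ for distinct stubs whose vertices are at distance $j<\ell$.

Consider a walk that enters through a stub $a$. At each vertex it chooses uniformly among the $q$ other half-edges, and it stops upon choosing a stub. If $\pi\ge1$ is the number of choices made, then
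\[
(Y^2)_{aa}=\E(1-u)^\pi+O(1/N).
\]
Every vertex has a stub, so $\E\pi=O(1)$. Therefore $1-O(u)\le(Y^2)_{aa}\le1-u+O(1/N)$.

\emph{Centering.} The rank-one inverse formula and $\|M^{-1}\|=O(1)$ show that $Z_s^\circ-Y$ is a combination of the matrices $fg^T$ with $f,g\in\{\one,Y\one\}$, with coefficients $O(1/N)$. We have $\|Y\one\|=O(\sqrt N)$ and, for some $c'>0$ depending only on $k$,
\[
\max_a|(Y\one)_a|=O\Big(\sum_j\omega^j\min\big((q-1)^j,N\big)\Big)=O(N^{1/2-c'}).
\]
To see the last bound, split the sum at $j=\log N/\log(q-\frac12)$. Consequently $\|Z_s^\circ-Y\|_F=O(1)$, $\tr(Z_s^\circ-Y)=O(1)$, and each row of $Z_s^\circ-Y$ has norm $O(N^{-c'})$. With $\|Z_s-Z_s^\circ\|=O(u^2)$, this proves parts~2 and~3 and the first two claims of part~4.

Finally, all eigenvalues $x$ of $sZ$ on $\one^\perp$ satisfy $(x+\omega)(x-1/\omega)^2\ge0$. Sum this inequality and use $\zeta=o(1)$ and $\sigma=1-o(1)$. We obtain
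\[
s\tr Z^3\ge(1/\omega-\omega-o(1))\,n_0\ge N/2 .
\]

\end{document}
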